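# Incremental–Decremental Maximization with Interoperable Standards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incremental–decremental maximization, the elements of an infrastructure are converted one by one from an old to a new standard, and each intermediate state is compared with the best state having equally many converted elements. So far, the two standards were assumed to earn their utilities separately. We ask what is lost when they interact, so that the utility is an arbitrary monotone submodular function of the old and new parts together. In the worst case, nothing is lost. The best deterministic competitive ratio is exactly $2$, and it is attained in polynomial time, even for exchanges between two bases of a matroid. For curvature $c$, the ratio is exactly $2/(2-c)$. This follows from a stronger result: under arbitrary additive operating costs and subsidies, a single order secures, at every stage, half of the utility and the entire additive term of any competing state. Both upper bounds are new even for separate utilities, where they replace the bounds $2.58$ and $1+c\,\mathrm e^c/(\mathrm e^c-1)$.

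## 1 Introduction

An infrastructure that moves to a new technological standard must remain useful while the work is under way. Disser, Klimm, Lutz, and Strubberg [5] introduced incremental–decremental maximization to study this requirement. They consider a set $E$ of $n$ elements and two monotone functions $g,h\colon 2^E\to\mathbb R_{\ge0}$, which give the utility under the old and the new standard, respectively. Once the elements in $S$ have been converted, the utility is $f(S)=h(S)+g(S^{\mathrm c})$, where $S^{\mathrm c}:=E\setminus S$.

A solution is an order $(e_1,\dots,e_n)$ of $E$, with prefixes $S_k:=\{e_1,\dots,e_k\}$. It is *$\rho$-competitive* if
$$\rho f(S_k)\ \ge\ \mathrm{OPT}_k:=\max\{f(O): O\subseteq E,\ |O|=k\}\qquad\text{for all }k.$$
The competitive ratio of a class of instances is the infimum over all $\rho$ such that every instance has a $\rho$-competitive order. All solutions in this paper are deterministic.

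Adding $h$ and $g$ is appropriate for the non-interoperable standards considered in [5]. Often, however, the two standards serve the same demand. If phones can connect to both old and new cell towers, a customer within reach of both should be counted only once. Converting a tower may then be harmless because a converted neighbor takes over its customers, or useless because an old neighbor already serves the customers it gains. This leads to our question: *how much harder does the transition become when the standards interact?*

To model interaction, give each $e\in E$ an old copy $e^-$ and a new copy $e^+$. For $S\subseteq E$, let $S^-$ and $S^+$ be the corresponding sets of copies, and let $V:=E^-\cup E^+$. A *joint utility* is a monotone submodular function $u\colon 2^V\to\mathbb R_{\ge0}$ with $u(\emptyset)=0$. We set
$$T(S):=S^+\cup(S^{\mathrm c})^-,\qquad f(S):=u(T(S)),\qquad h(S):=u(S^+),\qquad g(S):=u(S^-).$$
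The submodular setting of [5] is the *separable* case, in which $u(A^+\cup B^-)=h(A)+g(B)$ for all $A,B\subseteq E$. Joint utilities also describe moving items one at a time from one allocation to another among any number of submodular agents. Here $e^-$ is the item in the hands of its current owner, $e^+$ is the item in the hands of its future owner, and $u$ is the welfare.

For every joint utility, $f(S)$ lies between $\frac12(h(S)+g(S^{\mathrm c}))$ and $h(S)+g(S^{\mathrm c})$. The guarantees of [5] therefore carry over with an extra factor of $2$, which gives a ratio of about $5.16$. One might expect part of this loss to be unavoidable. Unlike in the separable case, $f$ need not be submodular, and every order may have to pass through a state worth only half as much as both the initial and the final state; see Section 4.

### 1.1 Our Results

We begin with a simple algorithm that works in a more general setting. Let $M$ be a matroid on $V$ in which $E^-$ and $E^+$ are bases. A *transition* is a sequence of bases $E^-=T_0,T_1,\dots,T_n=E^+$ in which each step replaces one member of $E^-$ by one member of $E^+$. For example, an old spanning tree may be replaced by a new one while the network stays connected. We access $u$ by value queries and $M$ by independence queries.

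**Theorem 1.** *For every joint utility $u$ and every such matroid, the swap-greedy algorithm computes in polynomial time a transition with $2u(T_k)\ge u(X)$ for all $k$ and all $X\subseteq V$ with $|X\cap E^+|\le k$ and $|X\cap E^-|\le n-k$.*

The set $X$ need not be independent. For the partition matroid with classes $\{e^-,e^+\}$, transitions correspond to orders of $E$, and we obtain the following.

**Corollary 2.** *For every joint utility, a $2$-competitive order can be computed in polynomial time.*

For separable utilities, Disser et al. [5] placed the competitive ratio between $2$ and $1+\frac{\mathrm e}{\mathrm e-1}\approx2.58$ and left the gap open. Corollary 2 closes it.

Our main result also accounts for operating costs. Let $\ell(e)\in\mathbb R$ be the amount saved, or received as a subsidy, by running $e$ under the new standard. This amount may be negative. We write $\ell(S):=\sum_{e\in S}\ell(e)$. A *demand query* with prices $p\in\mathbb R^V_{\ge 0}$ returns a set $W\subseteq V$ maximizing $u(W)-\sum_{x\in W}p(x)$.

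**Theorem 3.** *For every joint utility and every $\ell\in\mathbb R^E$, there is an order such that*
$$f(S_k)+\ell(S_k)\ \ge\ \tfrac12 f(O)+\ell(O)\qquad\text{for all $k$ and all $O\subseteq E$ with $|O|=k$.}\tag{1}$$
*It can be computed in polynomial time using value queries and $O(n^2)$ demand queries.*

Since the additive term is preserved in full, we can determine the exact dependence on the *curvature* of $u$. This is the least $c\in[0,1]$ such that $u(V)-u(V\setminus\{x\})\ge(1-c)\,u(\{x\})$ for all $x\in V$.

**Corollary 4.** *Every joint utility of curvature at most $c$ admits a $\frac2{2-c}$-competitive order.*

This matches, for every $c$, the lower bound for separable utilities in [5, Theorem 4]. Our bounds are also tight in two other restricted settings.

**Theorem 5.**

1. *The coefficient $\frac12$ in (1) cannot be increased, even if $g\equiv0$.*
2. *For every $c\in[0,1]$, there is a gross substitute joint utility of curvature $c$, with $n=3$ and with $g$ and $h$ additive, for which no order is better than $\frac2{2-c}$-competitive.*

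Table 1 compares the old and new bounds.

| utility | lower bound | upper bound from [5] | new upper bound |
|---|---|---|---|
| separable | $2$ [5] | $1+\frac{\mathrm e}{\mathrm e-1}\approx 2.58$ | $2$ (Cor. 2) |
| separable, curvature $c$ | $\frac2{2-c}$ [5] | $1+c\frac{\mathrm e^c}{\mathrm e^c-1}$ | $\frac2{2-c}$ (Cor. 4) |
| joint | $2$ [5] | $\approx5.16$ | $2$ (Cor. 2) |
| joint, curvature $c$ | $\frac2{2-c}$ [5] | $2+2c\frac{\mathrm e^c}{\mathrm e^c-1}$ | $\frac2{2-c}$ (Cor. 4) |
| joint, gross substitute | $2$ (Thm. 5) | $4$ | $2$ (Cor. 2) |

**Table 1.** Deterministic competitive ratios. For joint utilities, the third column includes the extra factor of $2$ explained above. The algorithm behind Corollary 4 uses demand queries.

### 1.2 Related Work

The closest work is that of Disser et al. [5]. Their double-greedy algorithm has ratio exactly $1+\frac{\mathrm e}{\mathrm e-1}$ for separable submodular utilities, and it is no better than $2$-competitive even for additive ones. A different algorithm is therefore needed for either of our bounds. They also obtain the ratio $2$ for separable utilities with $g(E)=h(E)$, by never letting the utility drop below its value at the endpoints. The balanced case of our first algorithm applies this idea to an additive lower bound on $u$.

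Incremental maximization, as studied by Bernstein et al. [1], is the case $g\equiv0$. For submodular $h$, the greedy order is $\frac{\mathrm e}{\mathrm e-1}$-competitive [9], and Conforti and Cornuéjols [4] refined this bound in terms of curvature. Bienkowski et al. [2] achieved the ratio $1.373$ using access to optimum solutions, and proved a lower bound of $1.25$.

For a single cardinality, Sviridenko, Vondrák, and Ward [13] showed how to preserve an additive term while approximating a monotone submodular one. We use their way of turning such a guarantee into a curvature bound. Nikolakaki, Ene, and Terzi [10] obtained the coefficient $\frac12$ for a monotone submodular function minus nonnegative costs by running the greedy algorithm with doubled costs. The two outer parts of our order in Theorem 3 use their rule. Our contribution there is the construction of two starting sets that allow this rule to be run in opposite directions, together with a way to connect them.

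Ohsaka and Matsuoka [11] transform one set into another of equal size by unrestricted swaps, while keeping a monotone submodular function at or above half of the smaller endpoint value. Theorem 1 allows any matroid to restrict the swaps and competes with the optimum of each stage. For additive objectives, Gabow and Tarjan [8] showed that successive best swaps give an optimum base for every prescribed number of new elements. Our first algorithm applies such swaps to a submodular lower bound on $u$.

## 2 A Simple Polynomial-Time Algorithm

For a set function $u$, we write $u(X\mid Y):=u(X\cup Y)-u(Y)$, omitting braces around single elements. We identify vectors with additive set functions.

**Definition 6.** A *supporting vector* of $W\subseteq V$ is a vector $w\in\mathbb R^W_{\ge0}$ with $w(W)=u(W)$ and $w(X)\le u(X)$ for all $X\subseteq W$.

For every ordering $x_1,\dots,x_m$ of $W$, the marginal values $w(x_i):=u(x_i\mid\{x_1,\dots,x_{i-1}\})$ form a supporting vector that agrees with $u$ on all prefixes of the ordering (Edmonds [6]). Convex combinations of supporting vectors are supporting vectors. This lets us choose how the utility shared by the two standards is divided between them.

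**Lemma 7.** *Let $W=H^+\cup G^-$, and let $\alpha\le h(H)$ and $\beta\le g(G)$ satisfy $\alpha+\beta\le u(W)$. Then a supporting vector $w$ of $W$ with $w(H^+)\ge\alpha$ and $w(G^-)\ge\beta$ can be computed in polynomial time.*

*Proof.* An ordering that starts with $H^+$ gives $w(H^+)=h(H)$. One that starts with $G^-$ gives $w(H^+)=u(W)-g(G)\le h(H)$. A suitable convex combination therefore has $w(H^+)=\max\{\alpha,\,u(W)-g(G)\}$. It satisfies $w(G^-)=\min\{u(W)-\alpha,\,g(G)\}\ge\beta$. ∎

The algorithm replaces $u$ by a separable lower bound $\Phi$ and performs the best swap for $\Phi$ in each step. Let $U:=u(V)$. The statement of Theorem 1 is invariant under exchanging $E^-$ with $E^+$ and reversing the transition, so we may assume $g(E)\le h(E)$.

> **Swap-greedy algorithm** (for $g(E)\le h(E)$)
>
> 1. If $g(E)\le U/2$, let $b$ be a supporting vector of $E^-$, and let $\varphi(A):=u(A\mid E^-)$ for $A\subseteq E^+$.
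> 2. Otherwise, use Lemma 7 to find a supporting vector $w$ of $V$ with $w(E^-)=w(E^+)=U/2$. Let $b$ and $\varphi$ be its restrictions to $E^-$ and $E^+$.
> 3. Define $\Phi(T):=\varphi(T\cap E^+)+b(T\cap E^-)$ and $T_0:=E^-$.
> 4. For $k=1,\dots,n$, choose $x_k\in T_{k-1}\cap E^-$ and $y_k\in E^+\setminus T_{k-1}$ such that $T_k:=T_{k-1}-x_k+y_k$ is a base and $\Phi(T_k)$ is largest.

In both cases, $b\ge0$, and $\varphi$ is monotone and submodular with $\varphi(\emptyset)=0$. Moreover,
$$\Phi(T)\le u(T)\qquad\text{for all }T\subseteq V.\tag{2}$$
In the second case this holds by Definition 6. In the first case it follows from $u(T)=u(T\cap E^-)+u(T\cap E^+\mid T\cap E^-)$ and submodularity.

**Lemma 8.** *The increments $\delta_k:=\Phi(T_k)-\Phi(T_{k-1})$ are nonincreasing. If $\delta_k\ge0$, then*
$$\varphi(A)+b(E^-)\le2\Phi(T_k)\qquad\text{for all }A\subseteq E^+\text{ with }|A|\le k.$$

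*Proof.* Let $N_k:=T_k\cap E^+$. For $y\in E^+\setminus N_k$, let $C_k(y)$ be the unique circuit in $T_k+y$. For $x\in T_k$, the set $T_k-x+y$ is a base if and only if $x\in C_k(y)$. Since $E^+$ is independent, $C_k(y)$ meets $E^-$. Thus a swap inserting $y$ always exists, and the cheapest one loses
$$L_k(y):=\min\{b(x):x\in C_k(y)\cap E^-\}.$$
The greedy choice ensures $b(x_k)=L_{k-1}(y_k)$.

We claim that $L_k(y)\ge L_{k-1}(y)$ for all $y\in E^+\setminus N_k$. If $x_k\notin C_{k-1}(y)$, the circuit does not change. Otherwise, $b(x_k)\ge L_{k-1}(y)$, and circuit elimination gives
$$C_k(y)\subseteq \bigl(C_{k-1}(y)\cup C_{k-1}(y_k)\bigr)\setminus\{x_k\}.$$
Hence $L_k(y)\ge\min\{L_{k-1}(y),b(x_k)\}=L_{k-1}(y)$, as claimed. Together with submodularity and the greedy choice, the claim yields
$$\varphi(y\mid N_k)-L_k(y)\ \le\ \varphi(y\mid N_{k-1})-L_{k-1}(y)\ \le\ \delta_k\qquad\text{for all }y\in E^+\setminus N_k.\tag{3}$$
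Taking $y=y_{k+1}$ shows $\delta_{k+1}\le\delta_k$.

By Brualdi's exchange theorem [3], any two bases $T,T'$ admit a bijection $\tau\colon T'\setminus T\to T\setminus T'$ such that $T-\tau(y)+y$ is a base for every $y\in T'\setminus T$. With $T=T_k$ and $T'=E^+$, this gives $\sum_{y\in E^+\setminus N_k}L_k(y)\le b(T_k\cap E^-)$. If $\delta_k\ge0$ and $|A|\le k$, then (3) implies
$$\varphi(A)\le\varphi(N_k)+\sum_{y\in A\setminus N_k}\varphi(y\mid N_k)\le\varphi(N_k)+k\delta_k+b(T_k\cap E^-)=\Phi(T_k)+k\delta_k.$$
Finally, $k\delta_k\le\delta_1+\dots+\delta_k=\Phi(T_k)-b(E^-)$. ∎

*Proof of Theorem 1.* The algorithm runs in polynomial time. For $k=0$ we have $X\subseteq T_0$, so let $k\ge1$. By (2), it suffices to show $2\Phi(T_k)\ge u(X)$.

Suppose that $g(E)>U/2$. By Lemma 8, the sequence $\Phi(T_0),\dots,\Phi(T_n)$ is concave. Its first and last terms equal $U/2$, so $2\Phi(T_k)\ge U\ge u(X)$.

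Now suppose that $g(E)\le U/2$. If $\delta_k<0$, all later increments are negative as well, and
$$\Phi(T_k)\ge\Phi(T_n)=U-g(E)\ge U/2\ge u(X)/2.$$
If $\delta_k\ge0$, Lemma 8 with $A:=X\cap E^+$ gives
$$u(X)\le u(A\cup E^-)=\varphi(A)+b(E^-)\le2\Phi(T_k).\qquad∎$$

## 3 An Algorithm for Operating Costs

We return to orders of $E$ and fix $\ell\in\mathbb R^E$. The proof of Theorem 3 replaces the cardinality constraint by a Lagrange multiplier $\lambda\in\mathbb R$. Define prices on $V$ by
$$p_\lambda(e^+):=\max\{\lambda-2\ell(e),\,0\},\qquad p_\lambda(e^-):=\max\{2\ell(e)-\lambda,\,0\}.$$
Every element has at least one copy of price zero. As $\lambda$ decreases, the prices of new copies weakly fall and those of old copies weakly rise. Let
$$s_\lambda(W):=u(W)-p_\lambda(W),\qquad \Theta_\lambda:=\max_{W\subseteq V}s_\lambda(W)\ \ge 0.$$

**Definition 9.** A set $W\subseteq V$ is *demanded* at $\lambda$ if $s_\lambda(W)=\Theta_\lambda$, and *strong* at $\lambda$ if $s_\lambda(W)\ge\Theta_\lambda/2$. A set $S\subseteq E$ is *certified* by $\lambda$ if
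$$2f(S)-p_\lambda(T(S))\ge\Theta_\lambda.$$

**Proposition 10.** *An order satisfies (1) if each of its prefixes is certified by some multiplier.*

*Proof.* Since $p_\lambda(e^+)-p_\lambda(e^-)=\lambda-2\ell(e)$, we have
$$p_\lambda(T(S))=p_\lambda(E^-)+\lambda|S|-2\ell(S).$$
If $S$ is certified by $\lambda$, then $2f(S)-p_\lambda(T(S))\ge f(O)-p_\lambda(T(O))$ for every $O\subseteq E$. For $|O|=|S|$, this becomes $2f(S)+2\ell(S)\ge f(O)+2\ell(O)$. ∎

These notions are symmetric in the two standards. If we exchange the names of the old and new copies and replace $\ell,\lambda,S$ by $-\ell,-\lambda,S^{\mathrm c}$, then the price of every copy and the set $T(S)$ are unchanged.

Our algorithm builds the order from the middle outwards, starting from the following structure.

**Definition 11.** A *pivot* is a triple $(\lambda,H,G)$ with $\lambda\in\mathbb R$ and $H,G\subseteq E$ such that, for $W:=H^+\cup G^-$,

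- **(P1)** both $H^+$ and $G^-$ are strong at $\lambda$;
- **(P2)** $2u(W)-p_\lambda(W)\ge2\Theta_\lambda$;
- **(P3)** $W$ contains every $x\in V$ with $p_\lambda(x)=0$.

By (P3), we have $H\cup G=E$. Hence $G^{\mathrm c}$, $H\cap G$, and $H^{\mathrm c}$ partition $E$, and the algorithm converts these three blocks in turn. Property (P1) will let us rely on the old standard alone during the first block and on the new standard alone during the last. Property (P2) will take care of the middle block.

> **Pivot algorithm**
>
> 1. Compute a pivot $(\lambda,H,G)$.
> 2. Starting from $R=G$, repeatedly add to $R$ an element $e\notin R$ maximizing $g(e\mid R)-2\ell(e)$. List $G^{\mathrm c}$ in the reverse order of addition.
> 3. Append $H\cap G$ in the order given by Lemma 13.
> 4. Starting from $S=H$, repeatedly add to $S$ an element $e\notin S$ maximizing $h(e\mid S)+2\ell(e)$. Append $H^{\mathrm c}$ in the order of addition.

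**Lemma 12.** *A pivot exists. It can be computed in polynomial time using value queries and $O(n^2)$ demand queries.*

*Proof.* We first find a multiplier at which one demanded set has a strong old part and another, possibly the same, has a strong new part.

Let $I:=[\,2\min_e\ell(e)-U-1,\ 2\max_e\ell(e)+U+1\,]$, and cut $I$ at the points $2\ell(e)$ into at most $n+1$ segments. On each segment, every function $\lambda\mapsto s_\lambda(W)$ is affine with an integer slope in $[-n,n]$. Thus $\Theta_\lambda$ is convex on the segment and has at most $2n+1$ linear pieces.

The method of Eisner and Severance [7] finds these pieces with $O(n)$ demand queries per segment. It queries both endpoints and then the intersection of the two resulting lines, and it recurses on both sides only if a better line is found there. Every such line has a new slope. Altogether, we obtain $O(n^2)$ closed intervals $I_j$ that cover $I$ and each lie in one segment, along with sets $D_j$ such that $D_j$ is demanded throughout $I_j$.

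Let $\Lambda^+$ consist of all $\lambda$ such that, for some $j$, we have $\lambda\in I_j$ and $D_j\cap E^+$ is strong at $\lambda$. Define $\Lambda^-$ in the same way using $D_j\cap E^-$. On $I_j$, being strong is a non-strict linear inequality in $\lambda$. Hence $\Lambda^+$ and $\Lambda^-$ are explicit finite unions of closed intervals. They cover $I$, because submodularity gives
$$s_\lambda(D_j\cap E^+)+s_\lambda(D_j\cap E^-)\ge s_\lambda(D_j)=\Theta_\lambda\qquad\text{for }\lambda\in I_j.$$
At the left endpoint of $I$, each old copy costs more than $U$, so demanded sets contain only new copies. This endpoint therefore lies in $\Lambda^+$. Likewise, the right endpoint lies in $\Lambda^-$. Since $I$ is connected, there is $\lambda\in\Lambda^+\cap\Lambda^-$.

Fix this $\lambda$ and omit it from the notation. We have demanded sets $W_1=H_1^+\cup G_1^-$ and $W_2=H_2^+\cup G_2^-$ such that $G_1^-$ and $H_2^+$ are strong. By symmetry, we may assume
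$$p(G_1^-)\le p(H_2^+).\tag{4}$$
Set $H:=H_2$ and $Y:=(G_2\setminus G_1)^-$. As $W_2$ is demanded,
$$u(W_2)=\Theta+p(H^+)+p(G_2^-).\tag{5}$$
We now choose $G$, and with it $W=H^+\cup G^-$.

*Case 1: $u(Y\mid G_1^-)\ge p(Y)$.* Let $G:=G_1\cup G_2$. Then $s(G^-)\ge s(G_1^-)$, so (P1) holds. Since $W\supseteq W_2$, we obtain from (5) and (4) that
$$\begin{aligned}2u(W)-p(W)&\ge2u(W_2)-p(H^+)-p(G_1^-)-p(G_2^-)\\&=2\Theta+p(H^+)-p(G_1^-)+p(G_2^-)\ \ge\ 2\Theta.\end{aligned}$$

*Case 2: $u(Y\mid G_1^-)<p(Y)$.* Let $G:=G_1$, so that (P1) holds. Submodularity gives $u(Y\mid W)\le u(Y\mid G_1^-)<p(Y)\le p(G_2^-)$. Since $W\cup Y\supseteq W_2$, equation (5) yields
$$u(W)=u(W\cup Y)-u(Y\mid W)\ge u(W_2)-p(G_2^-)=\Theta+p(H^+).$$
By (4), it follows that $2u(W)-p(W)\ge2\Theta+p(H^+)-p(G_1^-)\ge2\Theta$.

In both cases, (P1) and (P2) hold. Adding all copies of price zero to $W$ preserves both properties by monotonicity and establishes (P3). ∎

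Next, we order the middle block.

**Lemma 13.** *Let $(\lambda,H,G)$ be a pivot. In polynomial time, $H\cap G$ can be ordered such that the union of $G^{\mathrm c}$ with any prefix, including the empty one, is certified by $\lambda$.*

*Proof.* We again omit $\lambda$. Let $\alpha:=\frac12(\Theta+p(H^+))$ and $\beta:=\frac12(\Theta+p(G^-))$. Property (P1) gives $\alpha\le h(H)$ and $\beta\le g(G)$, and (P2) gives $\alpha+\beta\le u(W)$. By Lemma 7, there is a supporting vector $w$ of $W$ such that the vector $q:=2w-p$ on $W$ satisfies
$$q(H^+)\ge\Theta\qquad\text{and}\qquad q(G^-)\ge\Theta.$$
For $G^{\mathrm c}\subseteq S\subseteq H$, we have $T(S)\subseteq W$ and hence $2f(S)-p(T(S))\ge q(T(S))$. It therefore suffices to maintain $q(T(S))\ge\Theta$.

If $e\notin G$, then $p(e^-)>0$ by (P3), so $p(e^+)=0$ and $q(e^+)\ge0$. Thus $q(T(G^{\mathrm c}))\ge q(G^-)\ge\Theta$. Symmetrically, $q(T(H))\ge q(H^+)\ge\Theta$.

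Sort $H\cap G$ by nonincreasing $q(e^+)-q(e^-)$. Along the resulting chain from $G^{\mathrm c}$ to $H$, the values $q(T(S))$ form a concave sequence. Its first and last terms are at least $\Theta$, and hence so are all its terms. ∎

In the last block, the certifying multiplier may drop below $\lambda$. The key observation is that old copies do not become cheaper when this happens. The surplus of the strong set $H^+$ therefore keeps paying for everything they could contribute.

**Lemma 14.** *Let $(\lambda,H,G)$ be a pivot. Every set $S\supsetneq H$ reached in Step 4 is certified by some $\mu\le\lambda$.*

*Proof.* Let $z_1,\dots,z_j$ be the elements added to $H$ to obtain $S$, in order. Set
$$a_i:=h(z_i\mid H\cup\{z_1,\dots,z_{i-1}\}),\qquad t_i:=a_i+2\ell(z_i).$$
The greedy choice and submodularity give $t_1\ge\dots\ge t_j$ and
$$h(e\mid S)+2\ell(e)\le t_j\qquad\text{for all }e\notin S.\tag{6}$$
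Let $\mu:=\min\{\lambda,t_j\}$ and $\sigma:=s_\lambda(H^+)$. By (P1), we have $\sigma\ge\Theta_\lambda/2$. We prove that
$$2f(S)-p_\mu(T(S))\ \ge\ h(S)+\sigma\ \ge\ \Theta_\mu.\tag{7}$$

For the first inequality, note that $a_i\ge0$ and $a_i\ge\mu-2\ell(z_i)$, so $a_i\ge p_\mu(z_i^+)$ for all $i\le j$. Together with $\mu\le\lambda$, this gives
$$s_\mu(S^+)\ge s_\mu(H^+)\ge s_\lambda(H^+)=\sigma.$$
Every $e\notin S$ satisfies $2\ell(e)<\lambda$ by (P3) and $2\ell(e)\le t_j$ by (6). Hence $p_\mu(e^-)=0$, and so $p_\mu(T(S))=p_\mu(S^+)$. Using $f(S)\ge h(S)$, we conclude that
$$2f(S)-p_\mu(T(S))\ge h(S)+s_\mu(S^+)\ge h(S)+\sigma.$$

We turn to the second inequality. If $\mu=\lambda$, it follows from $h(S)\ge h(H)\ge\sigma\ge\Theta_\lambda/2$. Otherwise $\mu=t_j$, and (6) gives $h(e\mid S)\le p_\mu(e^+)$ for all $e\notin S$. By submodularity, every $A\subseteq E$ then satisfies
$$h(S\cup A)\le h(S)+p_\mu(A^+).\tag{8}$$
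For every $B\subseteq E$, the inequality $s_\lambda(H^+\cup B^-)\le\Theta_\lambda$ can be rearranged to give
$$u(B^-\mid H^+)\le\Theta_\lambda-\sigma+p_\lambda(B^-)\le\sigma+p_\mu(B^-),\tag{9}$$
where the last step uses $\Theta_\lambda\le2\sigma$ and $\mu\le\lambda$. Since $H\subseteq S$, monotonicity and submodularity now yield
$$\begin{aligned}u(A^+\cup B^-)&\le h(S\cup A)+u\bigl(B^-\mid(S\cup A)^+\bigr)\\&\le h(S\cup A)+u(B^-\mid H^+)\\&\le h(S)+\sigma+p_\mu(A^+\cup B^-),\end{aligned}$$
by (8) and (9). Maximizing $s_\mu(A^+\cup B^-)$ over $A$ and $B$ gives $\Theta_\mu\le h(S)+\sigma$, which completes the proof of (7). ∎

The three lemmas combine to give the main result.

*Proof of Theorem 3.* By Lemmas 12 and 13, the pivot algorithm is well defined and has the stated complexity. Let $S$ be a prefix of its order.

If $G^{\mathrm c}\subseteq S\subseteq H$, then $S$ is certified by Lemma 13. If $S\supsetneq H$, it is certified by Lemma 14. Otherwise $S\subsetneq G^{\mathrm c}$, and $S^{\mathrm c}$ is one of the sets $R$ reached in Step 2. Exchanging the standards turns $(\lambda,H,G)$ into the pivot $(-\lambda,G,H)$ and Step 2 into Step 4, so Lemma 14 again shows that $S$ is certified. Proposition 10 now gives (1). ∎

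The next proposition proves the first part of Theorem 5. It attaches a cost to the function used for the submodular lower bound in [5].

**Proposition 15.** *For every $\alpha>\frac12$, there is an instance with $g\equiv0$ in which no order satisfies (1) with $\alpha$ in place of $\frac12$.*

*Proof.* Let $E$ consist of an element $e^*$ and $m$ further elements. Let $u$ depend only on the new copies, with $h(S):=1$ if $e^*\in S$ and $h(S):=|S|/m$ otherwise. This is a scaled coverage function, so it is monotone and submodular. Set $\ell(e^*):=-\frac12$ and $\ell(e):=0$ for $e\ne e^*$.

Suppose that an order satisfies (1) with coefficient $\alpha$. If it starts with $e^*$, then $k=m$ and $O=E\setminus\{e^*\}$ give $\frac12\ge\alpha$. Otherwise, $k=1$ and $O=\{e^*\}$ give $\frac1m\ge\alpha-\frac12$. Both inequalities fail for large $m$. ∎

### 3.1 Bounded Curvature

Following [13], we split off the additive part of $u$ and treat it as an operating cost or subsidy.

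*Proof of Corollary 4.* For $x\in V$, let $d(x):=u(x\mid V\setminus\{x\})$. By submodularity, $u':=u-d$ is again a joint utility. Set $\ell(e):=d(e^+)-d(e^-)$, so that $d(T(S))=d(E^-)+\ell(S)$.

Apply Theorem 3 to $u'$ and $\ell$, and add $d(E^-)$ to both sides of (1). For all $O$ with $|O|=k$, this gives
$$f(S_k)\ \ge\ \tfrac12u'(T(O))+d(T(O))\ =\ \tfrac12f(O)+\tfrac12d(T(O)).\tag{10}$$
By the definition of curvature and submodularity,
$$d(T(O))\ge(1-c)\sum_{x\in T(O)}u(\{x\})\ge(1-c)f(O).$$
Hence $f(S_k)\ge(1-\frac c2)\,\mathrm{OPT}_k$. ∎

A demand query to $u'$ at prices $p$ is a demand query to $u$ at prices $p+d$, so this order can also be computed with $O(n^2)$ demand queries to $u$.

**Remark 16.** Disser et al. [5] raise the question of exploiting different curvatures $c_h$ and $c_g$ of the two functions. For separable utilities, $d(T(O))\ge(1-c_h)h(O)+(1-c_g)g(O^{\mathrm c})$. Thus (10) gives each function its own coefficient:
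$$f(S_k)\ge\Bigl(1-\frac{c_h}2\Bigr)h(O)+\Bigl(1-\frac{c_g}2\Bigr)g(O^{\mathrm c})\qquad\text{whenever }|O|=k.$$

## 4 Gross Substitute Functions

A function is *gross substitute* if, whenever $W$ is demanded at prices $p$ and $p'\ge p$, some set demanded at $p'$ contains every member of $W$ whose price is unchanged. We use three standard facts, for which we refer to the survey of Paes Leme [12]. Matroid rank functions are gross substitute. The class is closed under nonnegative scaling and under adding additive functions. Finally, demand queries for this class can be answered greedily with polynomially many value queries.

By the last fact, the orders of Theorem 3 and Corollary 4 can be computed in polynomial time from value queries alone when $u$ is gross substitute. The next proposition shows that the ratio of Corollary 4 is optimal for this class, which proves the second part of Theorem 5.

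**Proposition 17.** *For every $c\in[0,1]$, there is a gross substitute joint utility of curvature $c$, with $n=3$ and with $g$ and $h$ additive, for which every order has competitive ratio at least $\frac2{2-c}$.*

*Proof.* Let $E=\{a,b,z\}$. For $X\subseteq V$, let $r(X)$ be the number of pairs among $\{a^-,b^+\}$ and $\{a^+,b^-\}$ that meet $X$. This is the rank function of a partition matroid in which $z^-$ and $z^+$ are loops. Hence
$$u(X):=c\,r(X)+(1-c)\,\bigl|X\setminus\{z^-,z^+\}\bigr|$$
is a gross substitute joint utility. Each copy of $a$ or $b$ has value $1$ on its own and marginal value $1-c$ when added last, while the copies of $z$ have no value. The curvature is therefore $c$. Moreover, $g(S)=h(S)=|S\cap\{a,b\}|$.

If $S$ contains both or neither of $a$ and $b$, then $f(S)=2$. Otherwise, $f(S)=2-c$. In particular, $\mathrm{OPT}_1=f(\{z\})=2$ and $\mathrm{OPT}_2=f(\{a,b\})=2$. Every order has a prefix of size $1$ or $2$ that contains exactly one of $a$ and $b$, and this prefix has value $2-c$. ∎

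## 5 Discussion

We have determined the deterministic competitive ratio of submodular incremental–decremental maximization for every curvature, and it is the same whether or not the standards interact. With operating costs, even the presence of an old standard does not affect the worst case: by Theorem 3 and Proposition 15, the optimal coefficient is $\frac12$ both for purely incremental instances and for arbitrary joint utilities.

One computational question remains. The ratio $2$ needs only value queries, but our pivot is found with demand queries, which are NP-hard to answer for general submodular functions. We do not know whether (1), or the ratio $\frac{2}{2-c}$ for $0<c<1$, can be achieved in polynomial time with value queries alone.

It is also open whether Theorem 3 extends to the matroid transitions of Theorem 1. Our proof uses the fixed pairing of old and new copies to express the Lagrangian through additive prices. Finally, one could let each element choose among several new standards, so that the final state becomes part of the solution. We do not know whether the ratio $2$ can still be attained in that model.
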